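# An Upper Bound with Guaranteed Accuracy for the Competitive Location and Capacity Choice Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bilevel model of competitive location and capacity choice with several demand scenarios, for which Beresnev and Melnikov bounded the Leader's profit by the value of a mixed-integer program (MIP). We construct a polynomial-size MIP whose bound is never weaker than theirs, can be smaller by an arbitrary factor, and has guaranteed accuracy. For a fixed rational $\tau>0$, every Follower's response admitted by this MIP earns at least $(1-e^{-\tau})R-\tau C$, where $R$ and $C$ are the income and cost of any other response. If the sites are divided into districts of bounded size and each consumer brings the Follower income in at most $r$ districts, then $1-e^{-\tau}$ improves to an explicit factor $h_r(\tau)$. Unless $\mathrm{NP}=\mathrm{coNP}$, this factor is best possible for every $r\ge2$ and $\tau$ among upper-bounding MIPs constructible in polynomial time. Under comparability and monotonicity assumptions on the incomes, we also bound the error in the Leader's profit by a multiple of the Follower's opening costs, with a constant that is best possible in the same sense. If the preferences and the Follower's incomes are single-peaked, the construction gives the exact optimum.

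Keywords: *competitive facility location, bilevel programming, upper bound, accuracy guarantee*

## INTRODUCTION

We consider a Stackelberg game in which two firms open facilities at a finite set of sites. The Leader chooses locations and capacities. One of several demand scenarios is then revealed, and the Follower chooses locations to maximize its own profit. Each consumer ranks the sites and can be served only from a facility that it prefers to all facilities of the rival firm. The Leader maximizes its profit in the worst scenario.

This model was introduced by Beresnev and Melnikov [3]. Their main theorem bounds the Leader's profit, over the extensions of a partial solution, by the value of a polynomial-size MIP called the estimating problem. Its constraints come from examining one or two consumers at a time. The theorem does not say how far the bound may be from the optimum.

Later work on models of this family strengthens the high-point relaxation by generating cuts [4–6]. The scheme of [4] reaches the optimum, but draws its cuts from an exponential family. For general bilevel programs, bounds are obtained from local optimality of the follower [21] and from approximations of the follower's value function [16, 24]. Additive guarantees based on proximity appear in [18], and a greedy follower is embedded in a location MIP in [20]. To our knowledge, it has not been determined what accuracy a polynomial-size estimating problem can guarantee for the model of [3].

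We answer this question for two measures of accuracy. The first is the distance from optimality of the Follower's responses that the estimating problem admits. The second is the error in the Leader's profit, measured against the Follower's opening costs, and requires assumptions on the incomes. Theorem 1 gives a bound that dominates that of [3] and has guarantees of both kinds. Theorem 2 shows that neither guarantee can be improved unless $\mathrm{NP}=\mathrm{coNP}$. We also exhibit instances on which our bound is exact, while the bound of [3] and linearly many levels of the hierarchy of [21] err by an arbitrary factor. Unlike the problem in [3], ours retains the Follower's binary variables.

Several ingredients are known. Inexact followers are studied in [23]. Replacing a hard follower by a linear relaxation is a familiar device in zero-sum interdiction [8, 22]. Our first group of constraints expresses local optimality, as in [3, 21]. The rounding in Lemma 2 adapts arguments of [11, 12], and Lemma 3 dualizes the classical dynamic program for quasiconvex location matrices [2]. For single-level profit maximization, the limiting guarantee as $r\to\infty$ and its algorithmic optimality are known from [10, 13]. The reduction in Theorem 2(a) builds on Feige's partition gadget [9]; see also [7]. Our contribution is the estimating problem for the non-zero-sum bilevel model, its guarantees, and the matching limits, including the exact threshold for each finite $r$.

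Section 1 states the model, and Section 2 defines the measures of accuracy. Section 3 constructs the upper bound. Section 4 proves that its guarantees are sharp.

## 1. MATHEMATICAL MODEL

We follow the notation of [3]. All numerical data are nonnegative rationals.

*Sets.* There are $m$ sites, forming a set $I$, and $l$ scenarios, forming a set $S$. Scenario $s$ has a nonempty set $J_s$ of consumers. These sets are disjoint, and their union $J$ has $n$ elements. Consumer $j$ ranks the sites by a linear order $\succcurlyeq_j$ with strict part $\succ_j$.

*Parameters.* Opening site $i$ costs the Leader $f_i$ and the Follower $g_i$. A unit of the Leader's capacity there costs $c_i$. Serving $j$ from $i$ brings the Leader $p_{ij}$ and uses $a_{ij}$ units of capacity. It brings the Follower $q_{ij}$.

*Variables.* The Leader's solution $X$ consists of location variables $x_i$, served shares $x_{ij}$, and capacities $v_i$. The Follower's solution $Z$ consists of location variables $z_i^s$ and assignment variables $z_{ij}$.

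The Leader maximizes

$$L(X)=-\sum_{i\in I}(f_ix_i+c_iv_i)+\min_{s\in S}\sum_{j\in J_s}\sum_{i\in I}p_{ij}x_{ij}\tag{1}$$

subject to the following constraints for $i\in I$, $s\in S$, $j\in J_s$:

$$z_i^s+\sum_{k:\,i\succcurlyeq_j k}x_{kj}\le1,\tag{2}$$

$$x_{ij}\le x_i,\qquad \sum_{j'\in J_s}a_{ij'}x_{ij'}\le v_i,\tag{3}$$

$$x_i\in\{0,1\},\qquad x_{ij}\ge0,\qquad v_i\ge0.\tag{4}$$

Here $Z$ must maximize

$$\sum_{s\in S}F_s(Z),\qquad F_s(Z)=\sum_{j\in J_s}\sum_{i\in I}q_{ij}z_{ij}-\sum_{i\in I}g_iz_i^s,\tag{5}$$

subject to

$$x_i+\sum_{k:\,i\succcurlyeq_j k}z_{kj}\le1,\tag{6}$$

$$x_i+z_i^s\le1,\qquad z_{ij}\le z_i^s,\qquad z_i^s,z_{ij}\in\{0,1\}.\tag{7}$$

A solution $Z$ of (6), (7) is a *response* to $x=(x_i)$. It is *optimal* if it maximizes (5).

## 2. OPTIMAL AND APPROXIMATE RESPONSES

We use the optimistic convention: $f(x)$ is the maximum of $L(X)$ over the pairs $(X,Z)$ that satisfy (2)–(4), have location vector $x$, and have $Z$ optimal.

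A *partial solution* is a vector $y\in\{0,1,*\}^I$. Let $I^0(y)$ and $I^1(y)$ be the positions of its zeros and ones. Let $P(y)$ be the set of nonzero binary vectors agreeing with $y$ in these positions. The zero vector gives profit zero and is also excluded by the estimating problem of [3]. We assume $P(y)\ne\varnothing$ and seek to bound

$$f^*(y)=\max_{x\in P(y)}f(x).$$

For $x\ne0$, let $\alpha_j(x)$ be the Leader's open site that $j$ ranks highest, and put $N_j(x)=\{i:i\succ_j\alpha_j(x)\}$. Set $q_{ij}(x)=q_{ij}$ if $i\in N_j(x)$, and $q_{ij}(x)=0$ otherwise. For $T\subseteq I$, define

$$q_j(x,T)=\max_{i\in T}q_{ij}(x),\qquad R_s(x,T)=\sum_{j\in J_s}q_j(x,T),\qquad g(T)=\sum_{i\in T}g_i,$$

with $q_j(x,\varnothing)=0$. By (6), the Follower serves $j$ from at most one site, which must lie in $N_j(x)$. Sites occupied by the Leader have $q_{ij}(x)=0$ for all $j$. Hence the Follower's optimal profit in scenario $s$ is

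$$F_s^*(x)=\max_{T\subseteq I}\bigl(R_s(x,T)-g(T)\bigr).\tag{8}$$

A response is optimal exactly when $F_s(Z)=F_s^*(x)$ for all $s$.

Let $\tau>0$ and $0\le\rho\le\min\{1,\tau\}$. A response $Z$ is a *$(\rho,\tau)$-response* if

$$F_s(Z)\ge\rho R_s(x,T)-\tau g(T),\qquad s\in S,\quad T\subseteq I.\tag{9}$$

Define $f^{\rho,\tau}(y)$ like $f^*(y)$, but allowing all $(\rho,\tau)$-responses. The right side of (9) is at most $\rho F_s^*(x)\le F_s^*(x)$. Therefore $f^*(y)\le f^{\rho,\tau}(y)$, with equality when $\rho=\tau=1$. Our first measure of accuracy is the set of pairs $(\rho,\tau)$ for which a bound is guaranteed not to exceed $f^{\rho,\tau}(y)$.

For the second measure, we compare the error of a bound with the Follower's opening costs

$$G(x)=\min_{Z\text{ optimal for }x}\ \max_{s\in S}\sum_{i\in I}g_iz_i^s.$$

## 3. UPPER BOUND

As in [3], introduce variables $t_{ij}$ subject to

$$0\le t_{ij}\le x_i,\qquad \sum_{k\in I}t_{kj}=1,\qquad x_i+\sum_{k:\,i\succ_jk}t_{kj}\le1.\tag{10}$$

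For binary $x$, these constraints force $x\neq0$ and make $t_{ij}$ the indicator of $i=\alpha_j(x)$. Thus $q_{ij}(x)=q_{ij}\sum_{k:\,i\succ_jk}t_{kj}$ is a linear expression.

Write $w^+=\max\{w,0\}$. Our first group of constraints is, for $i\in I$ and $s\in S$,

$$g_iz_i^s\le\sum_{j\in J_s}q_{ij}z_{ij},\tag{11}$$

$$\sum_{j\in J_s}\Bigl(q_{ij}(x)-\sum_{k\in I}q_{kj}z_{kj}\Bigr)^+\le g_i.\tag{12}$$

Inequality (12) is linearized with one continuous variable per summand.

To compare these constraints with [3], recall its estimating problem $\mathcal B(y)$, whose value we denote by $B(y)$. It maximizes (1) subject to (3), (4), (10), $x\in P(y)$, and the inequalities [3, (27), (28)], which involve estimating subsets $I_j(y)$ and $I_j^{ij'}(y)$. For binary $x$, apart from consequences of $\sum_ix_{ij}\le1$, these inequalities say the following for $j,j'\in J_s$.

- **(B1)** If $\alpha_j(x)\notin I_j(y)$, then $x_{kj'}=0$ for every $k$ such that $i\succcurlyeq_{j'}k$ for all $i\in N_j(x)$.
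- **(B2)** If $j\ne j'$, $i=\alpha_{j'}(x)\in I_{j'}(y)$, and $\alpha_j(x)\notin I_j^{ij'}(y)$, then $\sum_kx_{kj}+\sum_kx_{kj'}\le1$.

We need one property of the estimating subsets. Given $x\in P(y)$ and a nonempty $H\subseteq J_s$, let $x'$ be the indicator vector of $I^1(y)\cup\{\alpha_j(x):j\in H\}$, and put

$$N=\bigcup_{j\in H}N_j(x),\qquad M=\Bigl\{i\in I^0(y):\sum_{j\in J_s}q_{ij}(x')<g_i\Bigr\}.$$

Call $H$ *forcing* if some $k\in N$ satisfies

$$\sum_{j\in J_s:\ N_j(x')\subseteq N\cup M}q_{kj}(x')>g_k.\tag{13}$$

By the definitions in [3, Section 3], the premise of (B1) implies that $\{j\}$ is forcing. The premise of (B2) implies that $\{j\}$ or $\{j,j'\}$ is forcing. The other exclusion rules there cannot apply to the sites $\alpha_j(x)$ and $\alpha_{j'}(x)$ when $x\in P(y)$.

**Lemma 1.** *Let $x\in P(y)$. Every optimal response satisfies (11) and (12). If a response $Z$ satisfies (11) and (12), then for every forcing set $H\subseteq J_s$, of any size, it opens a site of $N$ in scenario $s$. If $(X,Z)$ also satisfies (2)–(4), then $X$, with the $t_{ij}$ given by (10), is feasible for $\mathcal B(y)$.*

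*Proof.* If (11) fails, closing $i$ increases the Follower's profit. If (12) fails, then $x_i=0$. The Follower then gains by opening $i$, if necessary, and transferring to it all consumers with a positive summand. This proves the first assertion.

Let $H$ be forcing, and suppose that $z_i^s=0$ on $N$. Since $x\ge x'$, we have $q_{ij}(x)\le q_{ij}(x')$, so (11) gives $z_i^s=0$ on $M$. The vector $x$ also vanishes on $N\cup M$. Hence every consumer in (13) has $N_j(x)=N_j(x')$ and is not served by the Follower. Then (13) contradicts (12) for the site $k$.

Finally, (2) for the top site of $j$ gives $\sum_ix_{ij}\le1$. Under the premise of (B1), the Follower opens a site of $N_j(x)$, and (2) gives the conclusion. Under the premise of (B2), it opens a site of $N_j(x)\cup N_{j'}(x)$. By (2) and (3), one of the two consumers then receives nothing from the Leader. □

The second group of constraints compares $Z$ with all sets $T$ at once. For an integer $r\ge1$ and a real $\tau\ge0$ with fractional part $\{\tau\}$, put

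$$\ell_r(\tau)=\Bigl(1-\frac1r\Bigr)^{\lfloor\tau\rfloor}\Bigl(1-\frac{\{\tau\}}r\Bigr),\qquad h_r(\tau)=1-\ell_r(\tau)^r,\tag{14}$$

where $0^0=1$. The function $\ell_r$ interpolates the sequence $(1-1/r)^k$ linearly, so it is nonnegative, nonincreasing, and convex. Thus $h_r$ is nondecreasing and concave. For $0\le\theta\le1$, the sequence $(1-\theta/r)^r$ is nondecreasing in $r$ and tends to $e^{-\theta}$. Therefore

$$\min\{1,\tau\}=h_1(\tau)\ge h_2(\tau)\ge\cdots,\qquad \lim_{r\to\infty}h_r(\tau)=1-e^{-\tau}.$$

A *test* is a pair $(\mathcal D,\tau)$, where $\mathcal D$ is a partition of $I$ into *districts* and $\tau>0$ is rational. Let $r_j$ be the number of districts containing a site with $q_{ij}>0$, or $1$ if there are none. Put $\rho_j=h_{r_j}(\tau)$.

Each test has its own continuous variables $u_j\ge0$ and $\pi_D^s$. For every $s$, it contributes the constraints

$$F_s(Z)\ge\sum_{j\in J_s}u_j+\sum_{D\in\mathcal D}\pi_D^s,\tag{15}$$

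$$\pi_D^s\ge\sum_{j\in J_s}\bigl(\rho_jq_j(x,T)-u_j\bigr)^+-\tau g(T),\qquad D\in\mathcal D,\quad T\subseteq D.\tag{16}$$

The case $T=\varnothing$ gives $\pi_D^s\ge0$. Let $\Phi_s(x)$ be the minimum of the right side of (15) subject to (16) and $u\ge0$.

**Lemma 2.** *For every $x\ne0$, $s\in S$, and $T\subseteq I$,*

$$\sum_{j\in J_s}\rho_jq_j(x,T)-\tau g(T)\le\Phi_s(x)\le F_s^*(x).\tag{17}$$

*Proof.* For each consumer,

$$\rho_jq_j(x,T)\le u_j+\sum_{D\in\mathcal D}\bigl(\rho_jq_j(x,T\cap D)-u_j\bigr)^+.$$

Summing over $j$ and applying (16) to the sets $T\cap D$ gives the left inequality.

For the right inequality, let $A$ range over the nonempty subsets of districts. Then $\Phi_s(x)$ is the minimum of $\sum_ju_j+\sum_D\pi_D^s$ over nonnegative $u,\pi,w$ with

$$w_{Aj}+u_j\ge\rho_jq_j(x,A),\qquad \pi_D^s-\sum_jw_{Aj}\ge-\tau g(A)\quad(A\subseteq D).$$

This linear program is feasible and bounded. By duality, there are $\lambda_A,\mu_{Aj}\ge0$ such that

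$$\mu_{Aj}\le\lambda_A,\qquad \sum_A\mu_{Aj}\le1,\qquad \sum_{A\subseteq D}\lambda_A\le1,$$

$$\Phi_s(x)=\sum_{j\in J_s}\rho_j\sum_Aq_j(x,A)\mu_{Aj}-\tau\sum_Ag(A)\lambda_A.$$

Write $\tau=k+\theta$ with $k=\lfloor\tau\rfloor$. Make $k+1$ draws in each district $D$, all draws being independent. Each of the first $k$ draws returns $A\subseteq D$ with probability $\lambda_A$, and the last returns it with probability $\theta\lambda_A$. With the remaining probability a draw returns the empty set. The union $\mathbf T$ of all the sets drawn satisfies

$$\mathbb E\,g(\mathbf T)\le\tau\sum_Ag(A)\lambda_A.$$

Fix a consumer $j$ and a level $\zeta>0$, and write $r=r_j$. Put

$$\beta_D=\sum_{A\subseteq D:\ q_j(x,A)\ge\zeta}\mu_{Aj},\qquad \beta=\sum_D\beta_D\le1.$$

At most $r$ of the numbers $\beta_D$ are nonzero. Using $\mu_{Aj}\le\lambda_A$ and then the inequality of arithmetic and geometric means, we get

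$$\Pr\bigl(q_j(x,\mathbf T)<\zeta\bigr)\le\prod_D(1-\beta_D)^k(1-\theta\beta_D)\le\Bigl(1-\frac\beta r\Bigr)^{rk}\Bigl(1-\frac{\theta\beta}r\Bigr)^r.$$

As a function of $\beta\in[0,1]$, the last expression is a product of nonnegative nonincreasing affine functions, so it is convex. It equals $1$ at $\beta=0$ and $1-\rho_j$ at $\beta=1$. Hence $\Pr(q_j(x,\mathbf T)\ge\zeta)\ge\rho_j\beta$. Integrating over $\zeta$ gives

$$\mathbb E\,q_j(x,\mathbf T)\ge\rho_j\sum_Aq_j(x,A)\mu_{Aj}.$$

By (8), $F_s^*(x)\ge\mathbb E\,[R_s(x,\mathbf T)-g(\mathbf T)]\ge\Phi_s(x)$. □

Call a district $D$ *single-peaked* if it is given with a numbering of its sites in which all the sets

$$\{i\in D:i\succ_jk\},\qquad \{i\in D:q_{ij}\ge\zeta\}\qquad(j\in J,\ k\in I,\ \zeta>0)$$

are intervals. For example, this holds if the sites of $D$ are distinct points of a straight line, consumers rank sites by Euclidean distance, and each consumer's $q_{ij}$ is a nonincreasing function of that distance.

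**Lemma 3.** *Suppose that every district has at most $b$ sites or is single-peaked. Then, in the presence of (4) and (10), the constraints (15), (16) can be written with $O((2^b+m)mn)$ linear inequalities and continuous variables.*

*Proof.* For a small district, replace each positive part in (16) by a variable $w_{Tj}\ge0$ subject to $w_{Tj}\ge\rho_jq_{ij}(x)-u_j$ for $i\in T$.

For a single-peaked district $D=\{1,\dots,d\}$ and a scenario $s$, put $w_{0j}=\xi_0=0$ and use the system

$$w_{ij}\ge(\rho_jq_{ij}(x)-u_j)^+\qquad(i\in D,\ j\in J_s),$$

$$\xi_k\ge\xi_i+\sum_{j\in J_s}(w_{kj}-w_{ij})^+-\tau g_k\quad(0\le i<k\le d),\qquad \pi_D^s\ge\xi_k\quad(0\le k\le d).$$

Its linearization has $O(d^2|J_s|)$ variables and inequalities.

Given $T=\{i_1<\dots<i_e\}$, add the inequalities for $\xi$ along the path $0,i_1,\dots,i_e$. For each $j$, the positive increments of $w_{ij}$ along this path sum to at least $\max_{i\in T}w_{ij}$. This yields (16).

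Conversely, assume (16) and set $w_{ij}=(\rho_jq_{ij}(x)-u_j)^+$. For fixed $j$, every superlevel set of this sequence is an interval. Hence the sequence and all its subsequences are unimodal, and the positive increments along a path sum to exactly the maximum on that path. Give the arc $(i,k)$ the length $\sum_j(w_{kj}-w_{ij})^+-\tau g_k$. The length of the path through $T$ is then the right side of (16). Taking $\xi_k$ to be the greatest length of a path from $0$ to $k$ satisfies the system. □

We can now define the estimating problem. Given a finite list of tests, **Problem $\mathcal E(y)$** maximizes (1) subject to

- the constraints (2)–(4), (6), (7), and $x_i=y_i$ for $i\in I^0(y)\cup I^1(y)$;
- the constraints (10)–(12);
- the constraints (15), (16) for every test in the list.

Denote its value by $E(y)$. The minimum in (1) is linearized by one more variable. Under the hypothesis of Lemma 3, with $b$ and the numbers $\tau$ fixed, $\mathcal E(y)$ is a MIP constructible in polynomial time. The partition into single sites is available for every instance and needs only $O(mn)$ variables and inequalities per test.

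Call an instance *monotone* if one of the following holds:

- all $c_i=0$, and $p_{ij}\ge p_{kj}$ whenever $i\succ_jk$;
- $l=1$, and $p_{ij}-c_ia_{ij}\ge p_{kj}-c_ka_{kj}$ whenever $i\succ_jk$.

**Theorem 1.** *For every instance, every $y$ with $P(y)\neq\varnothing$, and every list of tests, the following hold.*

(a) $f^*(y)\le E(y)\le B(y)$.

(b) *For every test $(\mathcal D,\tau)$ in the list, each feasible solution of $\mathcal E(y)$ satisfies*

$$F_s(Z)\ge\sum_{j\in J_s}h_{r_j}(\tau)\,q_j(x,T)-\tau g(T),\qquad s\in S,\quad T\subseteq I.\tag{18}$$

*In particular, if all $r_j\le r$, then*

$$f^*(y)\le E(y)\le f^{h_r(\tau),\tau}(y)\le f^{1-e^{-\tau},\tau}(y).$$

(c) *Suppose that $\kappa\ge0$ and $p_{ij}\le\kappa q_{kj}$ whenever $k\succ_ji$. Let $(X,Z)$ be optimal for $\mathcal E(y)$, with location vector $x$. Then*

$$0\le E(y)-f^*(y)\le E(y)-f(x)\le\kappa G(x)+\Delta(X),\tag{19}$$

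*where $\Delta(X)=\max_s\sum_{j\in J_s}\sum_{i\ne\alpha_j(x)}p_{ij}x_{ij}$. For monotone instances the term $\Delta(X)$ can be omitted.*

*Proof.* (a) Take $x\in P(y)$ and a pair $(X,Z)$ attaining $f(x)$. By Lemma 1 it satisfies (11) and (12). By Lemma 2, $F_s(Z)=F_s^*(x)\ge\Phi_s(x)$, so the variables of every test can be chosen to satisfy (15) and (16). Thus $f(x)\le E(y)$. The last assertion of Lemma 1 gives $E(y)\le B(y)$.

(b) Constraints (15) and (16) imply $F_s(Z)\ge\Phi_s(x)$, so (18) follows from (17). The remaining inequalities follow from $h_{r_j}(\tau)\ge h_r(\tau)\ge1-e^{-\tau}$.

(c) Take an optimal response $\widetilde Z$ to $x$ whose open sets $T_s$ satisfy $g(T_s)\le G(x)$. Keep the locations and capacities of $X$, and change its shares in two steps. First set $x_{ij}=0$ for all $i\ne\alpha_j(x)$. Then set $x_{\alpha_j(x)j}=0$ for each $j\in J_s$ with $T_s\cap N_j(x)\ne\varnothing$. The resulting solution satisfies (2)–(4) together with $\widetilde Z$, so its value is at most $f(x)$.

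The first step loses at most $\Delta(X)$ in each scenario. For the second, let $J_s'$ consist of the consumers $j\in J_s$ with $x_{\alpha_j(x)j}>0$ in $X$. By (2), the response $Z$ opens no site of $N_j(x)$ for such a consumer, so it does not serve $j$. Hence (12) gives $\sum_{j\in J_s'}q_{kj}(x)\le g_k$ for every $k$. The loss at the second step is therefore at most

$$\sum_{k\in T_s}\ \sum_{j\in J'_s:\ k\in N_j(x)}p_{\alpha_j(x)j}\le\kappa\sum_{k\in T_s}\sum_{j\in J_s'}q_{kj}(x)\le\kappa G(x).$$

This proves (19).

In a monotone instance, first move the whole served share of each consumer $j$ to $\alpha_j(x)$, and choose the smallest capacities allowed by (3). If that share is positive, $Z$ opens no site $i\succcurlyeq_j\alpha_j(x)$, so (2) is preserved. Monotonicity ensures that $L$ does not decrease. We obtain an optimal solution with the same $x$ and with $\Delta=0$. □

**Corollary 1.** *If the list contains a test with $\tau=1$ and all $r_j=1$, then $E(y)=f^*(y)$. In particular, if $I$ is single-peaked, then $f^*(y)$ is the value of a MIP with $O(m^2n)$ variables and inequalities.*

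*Proof.* Since $h_1(1)=1$, Theorem 1(b) gives $E(y)\le f^{1,1}(y)=f^*(y)$. For the second assertion, use the test $(\{I\},1)$ and Lemma 3. □

For arbitrary instances we obtain, up to $\varepsilon R$, the guarantee known for the Follower's problem alone [10, 13].

**Corollary 2.** *Let $\varepsilon\in(0,1)$ be rational. Use the partition into single sites with $\tau=\nu\varepsilon$, $\nu=1,\dots,\lceil\varepsilon^{-1}\ln\varepsilon^{-1}\rceil$. Then every feasible solution of $\mathcal E(y)$ satisfies*

$$F_s(Z)\ge(1-\varepsilon)R-C-C\ln(R/C)$$

*whenever $R=R_s(x,T)>C=g(T)>0$.*

*Proof.* Let $\tau$ be the largest number not exceeding $\ln(R/C)$ among zero and the listed values. Either $\ln(R/C)-\tau<\varepsilon$ or $e^{-\tau}\le\varepsilon$. In both cases $e^{-\tau}\le C/R+\varepsilon$. Now use $F_s(Z)\ge(1-e^{-\tau})R-\tau C$, which follows from (18) if $\tau>0$ and from (11) if $\tau=0$. □

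For local planar markets, the shifting technique of Hochbaum and Maass [14] gives an arbitrarily small relative error in the Follower's profit.

**Corollary 3.** *Let the sites and consumers be points of the plane. Suppose that $q_{ij}=0$ when $i$ and $j$ are at distance at least $1$, and that each unit square contains at most $\sigma$ sites. For every integer $k\ge3$ there are $k$ tests, with districts of at most $16\sigma k^2$ sites, such that every feasible solution of $\mathcal E(y)$ satisfies $F_s(Z)\ge(1-2/k)F_s^*(x)$ for all $s$.*

*Proof.* For $\nu=0,\dots,k-1$, cut the plane into half-open squares along the lines on which a coordinate is congruent to $4\nu$ modulo $4k$. Use the resulting districts with $\tau=1$.

Let $T$ attain (8). Assign each consumer with $q_j(x,T)>0$ to a site of $T$ attaining this income. Let $e_i$ be the income assigned to $i$, minus $g_i$. Then $\sum_{i\in T}e_i=F_s^*(x)$, and $e_i\ge0$ by optimality.

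Let $T_\nu$ consist of those $i\in T$ for which the open axis-parallel square of side $4$ centered at $i$ lies in one cell of partition $\nu$. All consumers assigned to such a site have $r_j=1$. So (18) gives $F_s(Z)\ge\sum_{i\in T_\nu}e_i$. An open interval of length $4$ contains at most one multiple of $4$. Hence each $i\in T$ is missing from at most two sets $T_\nu$, and averaging over $\nu$ completes the proof. □

**Example.** Take one scenario, $c_i=0$, $y=(*,\dots,*)$, sites $0,1,\dots,d+1$, and a number $W>0$. Let $f_0=0$ and $f_i=W+2$ for $i\ne0$. Let $g_{d+1}=d/2$ and $g_i=1/10$ for $i\le d$. There are $d+2$ consumers, and all unspecified incomes are zero.

- Consumer $j\in\{1,\dots,d\}$ ranks site $0$ last and has $q_{jj}=q_{d+1,j}=1$.
- Consumer $d+1$ prefers exactly the sites $1,\dots,d$ to site $0$ and has $p_{0,d+1}=W$.
- Consumer $d+2$ ranks site $0$ first and has $p_{0,d+2}=1$.

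Opening any site other than $0$ makes the Leader's profit negative, so let it open only $0$. The response that serves consumers $1,\dots,d$ from site $d+1$ earns $d/2$ and satisfies (11), (12). By Lemma 1, $B(y)=W+1$. This response cannot be improved by changing at most $d/2$ location variables, even with arbitrary reassignment of consumers. So the $k$-optimal follower bound of [21] also equals $W+1$ for all $k\le d/2$.

With single-site districts and $\tau=1$, inequality (18) requires a profit of at least $3d/4-d/10>d/2$. One of the sites $1,\dots,d$ must then be open, and $E(y)=f^*(y)=1$.

## 4. SHARPNESS OF THE GUARANTEES

In this section $y=(*,\dots,*)$, there is one scenario, and all $c_i$ and $a_{ij}$ are zero. We omit $y$ and $s$ from the notation.

An *estimating scheme* for a class of instances is a polynomial-time algorithm that maps each instance to a rational mixed-integer linear maximization problem with value $Q\ge f^*$. The form of this MIP is unrestricted.

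We use three known facts.

1. Feasibility of a rational mixed-integer linear system is in NP [19]. In particular, so is the question whether $Q$ is at least a given rational number.
2. Set cover is NP-complete [15].
3. Label cover is hard to approximate, in the following sense.

An instance of label cover is a biregular bipartite graph with sides $U$ and $V$, together with maps $\varphi_{uv}:\Sigma_V\to\Sigma_U$ on its edges. A labeling gives each vertex of $U$ a label from $\Sigma_U$ and each vertex of $V$ a label from $\Sigma_V$. It satisfies the edge $uv$ if $\varphi_{uv}$ sends the label of $v$ to the label of $u$. By the PCP and parallel repetition theorems [1, 17] (see [9] for the regular form), for every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish the following cases:

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most an $\eta$ fraction of the edges.

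**Theorem 2.** *Assume that $\mathrm{NP}\ne\mathrm{coNP}$.*

(a) *Let $r\ge2$ be an integer, let $\tau>0$ be rational, and let $h_r(\tau)<\rho\le\min\{1,\tau\}$. There is a constant $b$ such that no estimating scheme guarantees $Q\le f^{\rho,\tau}$ on the instances given with districts of at most $b$ sites and all $r_j\le r$. Consequently, no scheme for arbitrary instances guarantees $Q\le f^{\rho,\tau}$ with $1-e^{-\tau}<\rho\le\min\{1,\tau\}$.*

(b) *Let $0<\varepsilon<1$. No estimating scheme guarantees*

$$Q\le\max_{x\ne0}\bigl(f(x)+(1-\varepsilon)G(x)\bigr)$$

*on the instances in which $p_{ij}=q_{ij}=w_j$ depends only on $j$.*

Theorem 1 attains $\rho=h_r(\tau)$ in (a) for every fixed $b$. It attains $\varepsilon=0$ in (b), because those instances are monotone and admit $\kappa=1$.

*Proof of (a).* Write $h=h_r$ and $\ell=\ell_r$. The right derivative $\lambda$ of $h$ at $\tau$ is positive and rational. Choose a rational $\gamma>0$ with $2\gamma\le\rho-h(\tau)$, and put $\theta=h(\tau)-\lambda\tau+\gamma$. By concavity and the choice of $\gamma$,

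$$h(t)-\lambda t\le\theta-\gamma\quad(t\ge0),\qquad \rho-\lambda\tau\ge\theta+\gamma.\tag{20}$$

In particular, $0<\theta<1$. Choose a positive integer $K$, and then $\eta>0$, so that

$$\delta:=\frac r{\lambda K}+\binom r2K^2\eta\le\frac{\gamma^2\lambda}{2r}.\tag{21}$$

Take a label cover instance for this $\eta$.

*Construction.* There is a site $0$, which forms its own district and has $g_0=1$. Each $v\in V$ gives a district consisting of

- the *label sites* $(v,a)$, $a\in\Sigma_V$, each costing the Follower $\lambda/|V|$;
- one *reserve site*, costing the Follower $(1-\theta)/|V|$.

Thus $b=|\Sigma_V|+1$.

The *ordinary consumers* are the tuples $(u,v_1,\dots,v_r,\omega)$. Here $u\in U$, the $v_i$ are neighbors of $u$ with repetitions allowed, and $\omega$ is a map $\Sigma_U\to\{1,\dots,r\}$. These consumers have equal weights summing to $1$. Such a consumer is *covered* by the reserve site of $v_1$ and by each site $(v_i,a)$ with $\omega(\varphi_{uv_i}(a))=i$. It brings the Follower its weight at covering sites and zero elsewhere. It brings the Leader nothing and ranks site $0$ last.

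For each $v\in V$ there is also a *special consumer*, who prefers to site $0$ exactly the label sites of $v$. It brings the Leader $1/|V|$ at site $0$, and all its other incomes are zero.

Put $f_0=1-\gamma/r$ and $f_i=2$ for $i\ne0$. The construction takes polynomial time, and all $r_j\le r$.

Opening any site other than $0$ makes the Leader's profit negative, so consider the vector $x$ that opens only $0$. For a set $T$ of the Follower's sites, use the following notation:

- $\Lambda(v)=\{a:(v,a)\in T\}$;
- $\bar t$ is the average of $|\Lambda(v)|$ over $V$;
- $\mu$ is the fraction of vertices of $V$ with $\Lambda(v)\ne\varnothing$;
- $\sigma$ is the fraction of vertices of $V$ whose reserve site is in $T$.

Then $\mu\le\bar t$ and $g(T)=\lambda\bar t+(1-\theta)\sigma$. The Leader's best profit against $T$ is

$$(1-\mu)-f_0=\gamma/r-\mu.\tag{22}$$

For a uniformly random ordinary consumer, $u$ is uniform, and given $u$ the $v_i$ are independent uniform neighbors. By biregularity, each $v_i$ is uniform on $V$.

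*The Yes case.* Open the label sites of a satisfying labeling, at total cost $\lambda$. They cover every ordinary consumer: if $u$ has label $a'$, then the chosen site of $v_{\omega(a')}$ covers it. By (20), every $(\rho,\tau)$-response earns at least $\theta+\gamma$.

On the other hand, a response with open set $T$ has income at most $\sigma+r\mu$, and hence profit at most $\sigma\theta+r\mu\le\theta+r\mu$. So every $(\rho,\tau)$-response has $\mu\ge\gamma/r$. By (22),

$$f^{\rho,\tau}\le0.\tag{23}$$

*The No case.* Let $T$ be the open set of an optimal response. Opening all reserve sites earns $\theta$, so $R(x,T)-g(T)\ge\theta$. In particular, $\lambda\bar t\le1$.

Call a tuple $(u,v_1,\dots,v_r)$ *exceptional* if the sets $\varphi_{uv_i}(\Lambda(v_i))$ intersect for two distinct indices. We claim that this has probability at most $\delta$. By Markov's inequality, some $|\Lambda(v_i)|$ exceeds $K$ with probability at most $r/(\lambda K)$.

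Fix two distinct indices. Let $\beta$ be the probability that both of their lists have size at most $K$ and their images intersect. Label each $v$ by a uniform element of $\Lambda(v)$. Independently, for each $u$ choose a uniform neighbor $v'$ and a uniform $a\in\Lambda(v')$, and label $u$ by $\varphi_{uv'}(a)$. Use arbitrary labels when lists are empty. The expected fraction of satisfied edges is at least $\beta/K^2$, so $\beta\le K^2\eta$. A union bound proves the claim.

For a nonexceptional tuple, being missed by all label sites of $T$ imposes conditions on distinct coordinates of $\omega$. Its probability over $\omega$ is

$$\prod_{i=1}^r(1-1/r)^{|\varphi_{uv_i}(\Lambda(v_i))|}\ge\prod_{i=1}^r\ell(|\Lambda(v_i)|).$$

Let $V'$ be the set of vertices whose reserve site is not in $T$. It follows that

$$R(x,T)\le\sigma+\delta+\mathbb E\Bigl[\mathbf 1_{\{v_1\in V'\}}\Bigl(1-\prod_{i=1}^r\ell(|\Lambda(v_i)|)\Bigr)\Bigr].\tag{24}$$

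Fix $u$, and let $1-\sigma_u$ be the fraction of its neighbors in $V'$. Let $t_u$ be the average of $|\Lambda(v)|$ over all its neighbors. Let $t_u'$ be the average over its neighbors in $V'$, or zero if there are none. Put $\tau_u=\max\{t_u,t_u'\}$. Then

$$t_u\ge(1-\sigma_u)\tau_u.$$

Independence, Jensen's inequality, and the monotonicity of $\ell$ show that the expectation in (24), conditioned on $u$, is at most

$$(1-\sigma_u)\bigl(1-\ell(t'_u)\ell(t_u)^{r-1}\bigr)\le(1-\sigma_u)h(\tau_u).$$

The averages of $\sigma_u$ and $t_u$ over $u$ are $\sigma$ and $\bar t$. Subtracting $g(T)$ from (24) and using (20), we obtain

$$\theta\le R(x,T)-g(T)\le\sigma\theta+\delta+\mathbb E_u\bigl[(1-\sigma_u)(h(\tau_u)-\lambda\tau_u)\bigr]\le\theta+\delta-(1-\sigma)\gamma.$$

Thus $1-\sigma\le\delta/\gamma$. Since $R(x,T)\le1$, we also have $\theta\le1-\lambda\bar t-(1-\theta)\sigma$, and so $\lambda\bar t\le1-\sigma$. By (21),

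$$\mu\le\bar t\le\frac{\delta}{\gamma\lambda}\le\frac\gamma{2r}.$$

Now (22) gives

$$f^*\ge\gamma/(2r).\tag{25}$$

Suppose that a scheme guarantees $f^*\le Q\le f^{\rho,\tau}$. By (23) and (25), the inequality $Q\ge\gamma/(2r)$ holds in the No case and fails in the Yes case. This puts the complement of an NP-complete problem in NP, contrary to our assumption. The assertion about arbitrary instances follows because $h_r(\tau)\to1-e^{-\tau}$.

*Proof of (b).* Take a set cover instance with ground set $A=A_1\cup\dots\cup A_d$ and a positive integer $K$. Let $K^*$ be the least size of a cover, and put $W=\lceil1/\varepsilon\rceil(K+1)$.

The sites are $0,1,\dots,d+2$. The Follower's costs are $g_i=1$ for $i\le d$, $g_{d+1}=K+\frac12$, and $g_{d+2}=W+\frac14$. The consumers are as follows.

| Consumer | Weight $w_j$ | Sites preferred to site $0$ |
|---|---|---|
| $a\in A$ | $K+1$ | $d+1$ and all $i$ with $a\in A_i$ |
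| $j_1$ | $K+1$ | $d+1$ and $d+2$ |
| $j_2$ | $W$ | $d+2$ |

Let $\Omega$ be the total weight. Put $f_0=0$ and $f_i=2\Omega+1$ for $i\ne0$. An optimal response has nonnegative profit, so $G(x)\le\Omega$ for all $x$. Hence $f(x)+G(x)<0$ unless $x$ opens only site $0$. Fix that vector $x$.

Write the Follower's profit as $\Omega-W$ minus a loss. The loss is the sum of

- $1$ for each open site among $1,\dots,d$;
- $K+\frac12$ if site $d+1$ is open;
- $\frac14$ if site $d+2$ is open;
- $K+1$ for each consumer other than $j_2$ that the Follower does not serve.

The least loss is therefore $\min\{K+\frac12,\ K^*+\frac14\}$.

If $K^*>K$, then opening only $d+1$ is optimal. The Leader keeps $j_2$, so $Q\ge f^*\ge W$.

If $K^*\le K$, then every optimal response opens a minimum cover together with $d+2$. In this case $f(x)=0$ and $G(x)<W+K+1$. The assumed guarantee gives

$$Q\le(1-\varepsilon)(W+K+1)<W.$$

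Thus $Q\ge W$ exactly when there is no cover of size at most $K$. Again this would imply $\mathrm{NP}=\mathrm{coNP}$. □

## CONCLUSION

The estimating problem $\mathcal E(y)$ strengthens the bound of [3] and makes it two-sided. Its first group of constraints captures the argument behind the estimating subsets for groups of consumers of every size. Under the assumptions of Theorem 1(c), it also controls the error in the Leader's profit. The second group compares the admitted response with all alternatives, and gives the exact optimum for single-peaked data. Unless $\mathrm{NP}=\mathrm{coNP}$, no MIP constructible in polynomial time improves the factor $h_r(\tau)$ for all bounded district sizes, or the coefficient of $G(x)$.

These results concern the accuracy and size of the estimating problem, and do not bound the time needed to solve it. Since $\mathcal E(y)$ contains the variables of the high-point relaxation, any valid cuts for that relaxation can be added without losing the guarantees. A computational study of such combinations remains to be done.
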